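\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\mb}{\mathbf}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}
\title{A Cubic Tail Law for Online Joint Optimization-Estimation with CVaR Voltage Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how often an online joint optimal power flow (OPF) and state estimation (SE) scheme must miss its target by a given amount. The setting is a linearized network with smooth, strongly convex costs and sampled conditional value-at-risk (CVaR) voltage constraints. The target is the saddle point of a regularized Lagrangian with unsigned CVaR auxiliary variables, and its primal and dual parts drift at a rate of at most $\sigma$. Let $\phi$ be the dual regularization weight and let $K$ be the associated condition number, of order $\phi^{-1/2}$. When the target is defined by the exact SE solution, we give one first-order algorithm whose dispatch error exceeds $x$ in a fraction $O(K\sigma^3/x^3)$ of the time slots, for all $x$ simultaneously, and is eventually $O(K^{1/2}\sigma)$. Its root-mean-square error is $O(\phi^{-1/6}\sigma)$, whereas the best earlier result known to us gives $O(\phi^{-1/2}\sigma)$. We prove matching lower bounds, over general sensitivity matrices, for deterministic algorithms with a bounded number of local communication rounds and broadcast bits per slot. In the same class, we determine the optimal peak and root-mean-square errors under a bounded SE error.
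\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{istributed} energy resources (DERs) can move the operating point of a distribution network within seconds, and few of its nodes are measured in real time. Neither the optimal power flow (OPF) problem nor the state estimation (SE) problem can then be solved to completion before its data expire. Online schemes take a few iterations per time slot and accept a tracking error. An operator who works with chance constraints needs to know both how large this error can become and how often it is large.

Most guarantees rest on a contraction argument for a Tikhonov-regularized Lagrangian whose primal and dual optimizers move slowly \cite{pursuit,bernstein}. Estimators were placed in the loop in \cite{picallo,guo}, and regret bounds for related single-loop methods appear in \cite{jauhiainen}. Our starting point is the joint OPF-SE architecture of Guo, Zhou, Zhao, Chen, Hug and Summers \cite{guo}, which pairs each OPF step with one SE step and imposes voltage limits through the conditional value-at-risk (CVaR).

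The main tracking result of that work, \cite[Theorem~3]{guo}, concerns a saddle point that moves by at most $\sigma$ per slot. Its proof derives an error recursion with contraction factor $\alpha=(1-2\epsilon\widetilde M+\epsilon^2\widetilde L^2)^{1/2}$, where $\epsilon$ is the step size and $\widetilde M,\widetilde L$ are monotonicity and Lipschitz constants. The limit is printed as $\sigma/\alpha$, but the recursion sums to $\sigma/(1-\alpha)$. Since $\widetilde M$ is at most the dual regularization weight $\phi$, the resulting bound is at best of order $\phi^{-2}\sigma$. This dependence matters, because $\phi$ must be small to limit the regularization bias.

Better dependence is available elsewhere. Continuous-time saddle flows have a gain equal to the inverse of the smaller curvature modulus \cite[Theorem~5.1]{vaquero}, which is of order $\phi^{-1}$ or more. The long-step Nesterov method of Madden, Becker and Dall'Anese \cite{madden} has a gain proportional to the square root of the condition number. Applied to the reduced problem of Section~\ref{sec:elim}, it gives $O(K\sigma)$, where $K$ is of order $\phi^{-1/2}$. This is the best earlier bound that we know. It is shown in \cite{madden} to be optimal for first-order methods when only the drift of the primal minimizer is bounded.

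The hypotheses of \cite{pursuit,bernstein,guo} also bound the drift of the multipliers. We show that this permits a much smaller dispatch error. Our results assume a linearized network, smooth and strongly convex costs, and known bounds on the problem constants. We leave the CVaR auxiliary variables unsigned, which gives the same target as in \cite{guo} whenever that target meets the sampled chance constraints. The contributions are as follows.
\begin{itemize}
\item[1)] \textit{\underline{Error Distribution:}} Suppose that the target is defined by the exact SE solution, as in \cite{guo}. We give one algorithm, with $O(\log 2K)$ joint OPF-SE steps per slot, whose dispatch error exceeds any level $x$ with frequency $O(K\sigma^3/x^3)$ and is eventually $O(K^{1/2}\sigma)$. Its $p$-th mean error is $O(\phi^{-1/6}\sigma)$ for each $1\le p<3$. Two steps per slot suffice for $p=2$. The constants do not depend on the number of nodes. Unlike the analysis in \cite{guo}, ours needs neither Lipschitz continuity of the CVaR subgradients nor equality of the estimated and modelled voltages along the iterates.
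\item[2)] \textit{\underline{Fundamental Limits:}} The cubic tail and its cutoff are optimal among deterministic algorithms with a bounded number of local communication rounds and broadcast bits per slot. The optimal exponent of $K$ in the $p$-th mean error is $\max\{1/3,(p-1)/(2p)\}$. These lower bounds range over general sensitivity matrices and are not claimed for the matrices of radial feeders.
\item[3)] \textit{\underline{Estimation Errors:}} Suppose that the exact SE solution is in error by at most $\eps$, and let $\Gamma=K\sigma+K^2\eps$. In the same class, the optimal root-mean-square and peak errors have orders $\sigma^{2/3}\Gamma^{1/3}+K\eps$ and $\sqrt{\sigma\Gamma}+K\eps$. In particular, the effects of drift and of estimation error do not simply add.
\end{itemize}

Several ingredients are known. The OPF step is the splitting of \cite{latafat}, with growing dual steps as in \cite{chambolle}. Holding the data fixed over an epoch comes from \cite{madden}. Averaging with an anchor goes back to \cite{halpern}, and the rule that selects among epoch lengths is Lepski's \cite{lepski}. The lower bound uses graph distance as in \cite{scaman}, and it reveals orthogonal directions one at a time as in convex body chasing \cite{bubeck}.

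Section~\ref{sec:model} sets up the problem. Section~\ref{sec:online} presents the algorithm and the upper and lower bounds, and Section~\ref{sec:concl} concludes. Proofs are collected in the Appendix.

\textit{Notation}. We write $\|\cdot\|$ for the Euclidean and spectral norms, $[\cdot]_{\cX}$ for the projection onto $\cX$, and $[x]_+=\max\{x,0\}$. For a convex function $\Psi$, its conjugate is $\Psi^\star$, and $\operatorname{prox}_{\Psi}(\mb x)$ minimizes $\Psi(\cdot)+\frac12\|\cdot-\mb x\|^2$. An unadorned $C$ denotes an absolute constant that may change from line to line.

\section{Modelling and Problem Setup}\label{sec:model}
\subsection{Network and Estimation Modelling}
Consider $N$ nodes with active and reactive set-points $\bu\in\cX_t\subset\mathbb R^{2N}$ in slot $t=0,1,\ldots$, where $\cX_t$ is a product of nonempty compact convex nodal sets. The voltage magnitudes are
\begin{equation}
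\mb v_t(\bu)=\mb H\bu+\mb D\bd_t+\mb v_0,\qquad \mb H=[\bR\ \ \mb X].
\end{equation}
The uncontrolled state $\bd_t$ is observed only through a weighted least squares cost $C_t^{\rm SE}(\bz)$. This cost is built from sensor readings and pseudo-measurements, after the known effect of the applied set-points has been subtracted. Its minimizer is $\bz_t^*$.

\begin{assumption}[Costs]\label{as:cost}
There are $\mu,L_{\bz}>0$ and $\kappa\ge1$ such that, for all $t$, the OPF cost $C_t^{\rm OPF}$ is $\mu$-strongly convex on $\mathbb R^{2N}$ with a $\kappa\mu$-Lipschitz gradient, and $C_t^{\rm SE}$ is quadratic with Hessian eigenvalues in $[L_{\bz}/\kappa,L_{\bz}]$.
\end{assumption}
\begin{assumption}[Estimation Error]\label{as:se}
There is $\eps\ge0$ such that $\|\bz_t^*-\bd_t\|\le\eps$ for all $t$.
\end{assumption}
\noindent Assumption~\ref{as:se} concerns the fully solved SE problem. The lag of the SE iterates is handled in the proofs. Unknown loads correspond to $\mb D=\mb H$. The target of \cite{guo} contains $\bz_t^*$ itself, and its Lagrangian corresponds to $\bd_t=\bz_t^*$, $\eps=0$ and $\mb D=\mb 0$.

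\subsection{Regularized Stochastic OPF}
Stack $\mb v_t(\bu)-\mb v^{\max}$ and $\mb v^{\min}-\mb v_t(\bu)$ into $\mb w_t(\bu)\in\mathbb R^{2N}$. Let $\xi_{i,t}^s$, $s=1,\ldots,N_s$, be samples of the voltage error at node $i$, and put $\xi^s_{N+i,t}=-\xi^s_{i,t}$. For a risk level $\beta\in(0,1)$, define
\[
G_{i,t}(x)=\frac1{N_s}\sum_{s=1}^{N_s}[x+\xi_{i,t}^s]_+,\qquad g_{i,t}(w,\tau)=G_{i,t}(w+\tau)-\beta\tau .
\]
The CVaR constraints are $g_{i,t}(w_{i,t}(\bu),\tau_i)\le0$ \cite{rockafellar,guo}. For $\phi,\nu>0$, the regularized Lagrangian is
\begin{equation}\label{eq:L}
C_t^{\rm OPF}(\bu)+C_t^{\rm SE}(\bz)+\sum_{i=1}^{2N}\lambda_i\,g_{i,t}(w_{i,t}(\bu),\tau_i)+\frac\nu2\|\bm\tau\|^2-\frac\phi2\|\bm\lambda\|^2 .
\end{equation}
Let $(\bu_t^*,\bz_t^*,\bm\tau_t^*,\bm\lambda_t^*)$ be its unique saddle point over $\bu\in\cX_t$ and $\bm\lambda\ge0$, with $\bz$ and $\bm\tau$ free.

\begin{remark}[Sign of the Auxiliary Variables]
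The restriction $\bm\tau\ge0$ is imposed in \cite{guo}. It does not affect the unregularized problem, since $g_{i,t}\le0$ forces $\tau_i\ge0$. Now suppose that, at the sign-restricted saddle point of \eqref{eq:L}, each limit $i$ is violated by a fraction $\beta_i\le\beta$ of the samples. If $\tau_i=0$ there, the left derivative of \eqref{eq:L} in $\tau_i$ is $\lambda_i(\beta_i-\beta)\le0$. The restriction is then redundant, and the two saddle points agree. If some $\beta_i>\beta$, the target of \cite{guo} violates its sampled chance constraint, and our results concern only the unsigned target.
\end{remark}

\begin{assumption}[Drift]\label{as:drift}
From one slot to the next, $\bu_t^*$, $\bd_t$, $\bm\tau_t^*$ and $\bm\lambda_t^*$ change by at most $\sigma_{\bu}$, $\sigma_{\bd}$, $\sigma_{\bm\tau}$ and $\sigma_{\bm\lambda}$ in norm.
\end{assumption}
\noindent For $\bd_t=\bz_t^*$, this is the drift hypothesis of \cite[Theorem~3]{guo}. Nothing else is assumed about the variation of the costs, the sets or the samples.

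\subsection{Elimination of the CVaR Variables}\label{sec:elim}
The functions $g_{i,t}$ have kinks. These disappear when $\tau_i$ and $\lambda_i$ are optimized out. Dropping the indices, let
\begin{equation}\label{eq:psi}
\psi(w)=\min_{\tau\in\mathbb R}\Big\{\frac\nu2\tau^2+\frac1{2\phi}[g(w,\tau)]_+^2\Big\}.
\end{equation}
Let $\tau(w)$ be the minimizer, and put $\lambda(w)=[g(w,\tau(w))]_+/\phi$.

\begin{lemma}\label{lem:psi}
The function $\psi$ is convex and differentiable, and $\psi'(w)=\beta\lambda(w)-\nu\tau(w)$. The increments between any two values of $w$ satisfy
\begin{equation}\label{eq:mono}
\nu(\delta\tau)^2+\phi(\delta\lambda)^2\le\delta\psi'\,\delta w .
\end{equation}
Moreover, $\psi'$ is Lipschitz with constant $\ell:=\nu+\beta^2/\phi$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:psi}.\end{proof}

Fix $h>0$ with $h\ge\sqrt2\max\{\|\mb H\|,\|\mb D\|\}$, and define
\[
\bA=\frac1h\begin{bmatrix}\mb H\\-\mb H\end{bmatrix},\qquad \bA_d=\frac1h\begin{bmatrix}\mb D\\-\mb D\end{bmatrix}.
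\]
Both matrices have norm at most one, and $\mb w_t(\bu)=h(\bA\bu+\bA_d\bd_t)+\mb c$ for a constant vector $\mb c$. Put $f_t=C_t^{\rm OPF}/\mu$ and $\Psi_t(\mb x)=\mu^{-1}\sum_i\psi_{i,t}(hx_i+c_i)$. Then $\bu_t^*$ minimizes $f_t(\bu)+\Psi_t(\bA\bu+\bA_d\bd_t)$ over $\cX_t$. We call
\begin{equation}\label{eq:price}
\by_t^*:=\nabla\Psi_t(\bA\bu_t^*+\bA_d\bd_t)=\frac h\mu(\beta\bm\lambda_t^*-\nu\bm\tau_t^*)
\end{equation}
the voltage price. Our bounds depend on three numbers:
\begin{equation}\label{eq:const}
K=\Big\lceil\max\big\{\kappa,h\sqrt{\ell/\mu}\big\}\Big\rceil,\qquad
\sigma\ge\kappa\sigma_{\bu}+\frac h\mu(\beta\sigma_{\bm\lambda}+\nu\sigma_{\bm\tau})+\kappa^2\sigma_{\bd},\qquad
\Gamma=K\sigma+K^2\eps .
\end{equation}
Here $\sigma$ is any positive number satisfying the inequality. By Lemma~\ref{lem:psi}, $\nabla\Psi_t$ is $K^2$-Lipschitz. As $\phi\to0$ with the other constants fixed, $K$ is of order $\phi^{-1/2}$.

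\section{Layered Optimization-Estimation and Its Online Implementation}\label{sec:online}
\subsection{Joint OPF-SE Step}
Given the data of a slot $t$ and a number $\rho\ge\kappa$, a \emph{joint step} maps $(\bu,\by,\bz)$ to $(\bu^+,\by^+,\bz^+)$ by
\begin{subequations}\label{eq:step}
\begin{align}
\mb s&=\operatorname{prox}_{\rho\Psi_t^\star}\big(\by+\rho(\bA\bu+\bA_d\bz)\big),\label{eq:s}\\
\bu^+&=\Big[\bu-\tfrac1{3\rho}\big(\nabla f_t(\bu)+\bA^\top\mb s\big)\Big]_{\cX_t},\label{eq:u}\\
\by^+&=\mb s+\rho\bA(\bu^+-\bu),\\
\bz^+&=\bz-L_{\bz}^{-1}\nabla C_t^{\rm SE}(\bz).
\end{align}
\end{subequations}
The step uses one OPF gradient and one SE gradient. By Moreau's identity, \eqref{eq:s} splits into $2N$ convex problems in two scalar variables each. Voltages are evaluated through the linear model at the current estimate $\bz$.

An \emph{epoch} with integer parameter $m\ge\kappa$ consists of $6m$ joint steps on the data of one slot, with $\rho_j=\kappa+j/6$ in step $j=0,\ldots,6m-1$. We measure pairs in the norm $\|(\bu,\by)\|_\kappa=(3\kappa^2\|\bu\|^2+\|\by\|^2)^{1/2}$.

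\begin{lemma}\label{lem:epoch}
Let Assumptions~\ref{as:cost} and \ref{as:se} hold, and run an epoch on the data of slot $t$. Let $E$ and $F$ be the initial and final values of $\|(\bu-\bu_t^*,\by-\by_t^*)\|_\kappa$. Let $Z$ be the initial value of $\|\bz-\bz_t^*\|$, and let $P$ be the final value of $\|\bu-\bu_t^*\|$. Then
\begin{equation}\label{eq:epoch}
\sqrt{F^2+3m^2P^2}\le\sqrt{\vartheta E^2+9m^2K^2\eps^2}+2\kappa^2Z
\end{equation}
holds with $\vartheta=1$. If $m=K$, it holds with $\vartheta=4/5$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:epoch}.\end{proof}
\noindent Up to the estimation terms, an epoch that ends with dispatch error $P$ removes $3m^2P^2$ from the squared error of the pair. Slow drift restores that amount only gradually, so large dispatch errors must be rare. The coefficient of $Z$ does not grow with $m$, because the SE iterate converges while $\rho_j$ is still small.

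\subsection{Online Layered OPF-SE Algorithm}
The algorithm runs several copies of \eqref{eq:step}, called layers. Each has an epoch parameter $m$ and a mixing weight $\theta$. The \emph{anchor} layer has $m=K$ and $\theta=0$. The other layers are indexed by $i=0,\ldots,I$, where $I=\lceil\frac16\log_2(\Gamma/\sigma)\rceil$, and use
\begin{equation}\label{eq:par}
k_i=2^i(\Gamma/\sigma)^{1/3},\quad m_i=\lceil\kappa k_i\rceil,\quad \Delta_i=m_i\sigma+\kappa^2\eps,\quad \chi_i=210k_i\sigma+10K\eps .
\end{equation}
Their weights are $\theta_i=\Delta_i/(\Delta_i+\Gamma)$ for $i<I$, and $\theta_I=1$. At the start of slot $t$, the triple last published by the anchor is $(\bar\bu_t,\bar\by_t,\bar\bz_t)$, and the set-point last published by layer $i$ is $\bu_t^i$.

\begin{algorithm}
\caption{(Online Layered OPF-SE Algorithm)}\label{alg}
\begin{algorithmic}[1]
\Require Arbitrary initial iterates and published values for all layers.
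\For{$t=0,1,\ldots$}
\State {[S1]} The operator selects the smallest $i$ such that $\|\bu_t^i-\bu_t^j\|\le2\chi_j$ for all $i<j\le I$. The DERs apply $\bu_t=[\bu_t^i]_{\cX_t}$.
\State {[S2]} Each layer for which $6m$ divides $t$ stores the data of slot $t$ and replaces $(\bu,\by)$ by $(1-\theta)(\bu,\by)+\theta(\bar\bu_t,\bar\by_t)$.
\State {[S3]} Each layer takes one joint step on its stored data, with $\rho=\kappa+(t\bmod 6m)/6$.
\State {[S4]} Each layer for which $6m$ divides $t+1$ publishes its iterate.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}
For a dispatch sequence $\{\bu_t\}$, define the exceedance frequency and the $p$-th mean error by
\[
\cF(x)=\limsup_{n\to\infty}\frac1n\big|\{t<n:\|\bu_t-\bu_t^*\|>x\}\big|,\qquad
\cE_p=\limsup_{n\to\infty}\Big(\frac1n\sum_{t<n}\|\bu_t-\bu_t^*\|^p\Big)^{1/p}.
\]
The peak error is $\cE_\infty=\limsup_{t\to\infty}\|\bu_t-\bu_t^*\|$.

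\begin{theorem}[Cubic Tail Law]\label{thm:upper}
Under Assumptions~\ref{as:cost}--\ref{as:drift}, Algorithm~\ref{alg} has the following properties, with an absolute constant $C$.
\begin{itemize}
\item[(a)] For every $x>0$,
\begin{equation}\label{eq:tail}
\cF(x)\le C\Big(\frac{\sigma^2\Gamma}{x^3}+\frac{K^2\eps^2}{x^2}\Big).
\end{equation}
\item[(b)] $\cE_\infty\le C(\sqrt{\sigma\Gamma}+K\eps)$.
\item[(c)] The dispatch $[\bu_t^0]_{\cX_t}$, which requires only the anchor and layer $0$, has $\cE_2\le C(\sigma^{2/3}\Gamma^{1/3}+K\eps)$.
\item[(d)] $\limsup_{t\to\infty}\big(\|\bar\bu_t-\bu_t^*\|+\|\bar\by_t-\by_t^*\|+\|\bar\bz_t-\bd_t\|\big)\le C\Gamma$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}
\noindent In particular, \eqref{eq:tail} bounds the frequency with which the voltage profile differs from $\mb v_t(\bu_t^*)$ by more than $\|\mb H\|x$.

\begin{remark}[The Full Saddle Point]
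The eliminated variables can also be tracked. Let $\hat{\mb x}=\operatorname{prox}_{\Psi_t}(\bA\bar\bu_t+\bA_d\bar\bz_t+\bar\by_t)$, and obtain $\hat{\bm\tau}_t,\hat{\bm\lambda}_t$ by evaluating $\tau(\cdot),\lambda(\cdot)$ at the entries of $h\hat{\mb x}+\mb c$. Put $\delta\mb x=\hat{\mb x}-\bA\bu_t^*-\bA_d\bd_t$ and $\delta\by=\nabla\Psi_t(\hat{\mb x})-\by_t^*$. By part (d), $\|\delta\mb x+\delta\by\|\le C\Gamma$ for large $t$. Since $\delta\mb x^\top\delta\by\ge0$, each of the two vectors has norm at most $C\Gamma$. Lemma~\ref{lem:psi} then gives
\[
\|\hat{\bm\tau}_t-\bm\tau_t^*\|\le C\sqrt{\mu/\nu}\,\Gamma,\qquad
\|\hat{\bm\lambda}_t-\bm\lambda_t^*\|\le C\beta^{-1}(\mu/h+\sqrt{\mu\nu})\,\Gamma .
\]
For $\eps=0$ and $\phi,\nu\le1$, the whole vector considered in \cite[Theorem~3]{guo} is thus tracked within $O((\phi\nu)^{-1/2}\sigma)$. The recursion in \cite{guo} gives at best $O(\min\{\phi,\nu\}^{-2}\sigma)$.
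\end{remark}

\subsection{Optimality Analysis}
Fix $\beta,\phi,\nu$, together with $\sigma>0$ and $\eps\ge0$. Let $\mathcal I(\sigma,\eps)$ be the set of instances, of any size, that satisfy Assumptions~\ref{as:cost}--\ref{as:drift} and \eqref{eq:const} with $\mu=\kappa=1$, $h=\sqrt2$ and $\mb D=\mb I$, and whose two costs are separable over the nodes. Thus $K=\lceil\sqrt{2\ell}\rceil$. The \emph{data} of a node are its cost terms, its feasible set, its limits and its samples. Nodes $i$ and $j$ are adjacent if $\bR$ or $\mb X$ has a nonzero entry in position $(i,j)$ or $(j,i)$.

\begin{definition}[Local Algorithm]
Let $B\ge1$ and $b\ge0$ be integers that do not depend on $N$. In a \emph{$(B,b)$-local algorithm}, a coordinator sees all present and past data and broadcasts $b$ bits per slot. The outputs of a node in slot $t$ depend only on $\mb H$, on the broadcasts up to slot $t$, and on the data of each slot $t'\le t$ at nodes within distance $B(t-t'+1)$. All maps are deterministic and otherwise arbitrary.
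\end{definition}
\noindent The class allows $B$ products with $\mb H$ or $\mb H^\top$ per slot and unlimited nodal memory and computation. It also allows centrally chosen step sizes or restarts of finite precision. On $\mathcal I(\sigma,\eps)$, Algorithm~\ref{alg} is $(3,\lceil\log_2(I+1)\rceil)$-local, since its layers communicate in parallel.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $K\ge24B$. There is $c>0$, depending only on $B$, such that the following holds for every $(B,b)$-local algorithm.
\begin{itemize}
\item[(a)] For each $0<x\le c\sqrt{\sigma\Gamma}$, some instance in $\mathcal I(\sigma,\eps)$ has $\cF(x)\ge c\min\{1,\sigma^2\Gamma/x^3\}$.
\item[(b)] If $\eps>0$, some instance in $\mathcal I(\sigma,\eps)$ has $\cF(K\eps/5)\ge1/2$.
\item[(c)] If the nodes also output estimates $\hat\by_t$ of their prices, some instance in $\mathcal I(\sigma,\eps)$ has $\limsup_t\|\hat\by_t-\by_t^*\|\ge c\Gamma$.
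\end{itemize}
The instances satisfy Slater's condition and have $\bm\tau_t^*\ge0$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}
\noindent Since $K^2\eps\le\Gamma$, the first term of \eqref{eq:tail} dominates whenever $\eps x\le\sigma^2$. Part (a) therefore matches \eqref{eq:tail} at all such levels below the cutoff. For $\eps=0$, this includes every level below the cutoff.

\begin{corollary}[Optimal Mean Errors]\label{cor}
Let $B\ge3$, $b\ge\log_2(I+1)$ and $K\ge24B$. Let $\cE_p^{\rm opt}$ be the infimum, over $(B,b)$-local algorithms, of the supremum of $\cE_p$ over $\mathcal I(\sigma,\eps)$. Up to factors depending only on $B$,
\begin{equation}\label{eq:opt}
\cE_2^{\rm opt}\asymp\sigma^{2/3}\Gamma^{1/3}+K\eps,\qquad \cE_\infty^{\rm opt}\asymp\sqrt{\sigma\Gamma}+K\eps .
\end{equation}
If $\eps=0$, then, up to factors depending only on $B$ and $p$,
\begin{equation}\label{eq:mom}
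\cE_p^{\rm opt}\asymp\begin{cases}K^{1/3}\sigma,&1\le p<3,\\ K^{(p-1)/(2p)}\sigma,&3<p<\infty,\end{cases}
\end{equation}
and $\cE_3^{\rm opt}$ lies between constant multiples of $K^{1/3}\sigma$ and $(K\log 2K)^{1/3}\sigma$. For $\eps=0$, Algorithm~\ref{alg} meets all these upper bounds at once on every instance satisfying Assumptions~\ref{as:cost}--\ref{as:drift}.
\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

\begin{remark}[Interaction of Drift and Estimation Error]
Take $\eps=K^{-2/3}\sigma$. The optimal root-mean-square error under drift alone is of order $K^{1/3}\sigma$, and so is the static error $K\eps$. By \eqref{eq:opt}, the two effects together force an error of order $K^{4/9}\sigma$. The SE error conceals a change in the prices, and this change reaches the dispatch when DER limits open.
\end{remark}

\section{Conclusions}\label{sec:concl}
Under the primal-dual drift hypothesis used for online joint OPF-SE, and with the exact SE solution as target, a layered first-order scheme has a dispatch error with a cubic tail. Its root-mean-square gain is of order $\phi^{-1/6}$. No local algorithm does better over general sensitivity matrices. Three questions remain open: the logarithm at $p=3$, the exact tail at levels $x>\sigma^2/\eps$, and whether the structure of radial feeders permits smaller errors.

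\appendix
\subsection{Proof of Lemma~\ref{lem:psi}}\label{app:psi}
\begin{proof}
Let $\Phi(w,\tau)$ be the expression minimized in \eqref{eq:psi}. It is finite, jointly convex, and strongly convex in $\tau$. Hence $\psi$ is finite and convex, and $\pi\in\partial\psi(w)$ if and only if $(\pi,0)\in\partial\Phi(w,\tau(w))$. By the chain rule, this means that
\begin{equation}\label{eq:kkt}
\pi=\lambda s,\qquad \nu\tau+\lambda(s-\beta)=0\qquad\text{for some } s\in\partial G(w+\tau).
\end{equation}
Thus $\pi=\beta\lambda-\nu\tau$ is the only subgradient, and $\psi$ is differentiable.

Take two values $w_1,w_2$. Let $\delta$ denote the second value of a quantity minus the first, with $g$ evaluated at $(w,\tau(w))$. Convexity of $G$ gives
\[
s_1\delta w+(s_1-\beta)\delta\tau\le\delta g\le s_2\delta w+(s_2-\beta)\delta\tau .
\]
Multiply the left inequality by $\lambda_1$ and the right one by $\lambda_2$, subtract, and use \eqref{eq:kkt}. This yields $\delta\lambda\,\delta g\le\delta\pi\,\delta w-\nu(\delta\tau)^2$. Since $\lambda=[g]_+/\phi$, we also have $\delta\lambda\,\delta g\ge\phi(\delta\lambda)^2$, and \eqref{eq:mono} follows. Finally, the Cauchy--Schwarz inequality gives
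\[
(\delta\pi)^2=(\beta\,\delta\lambda-\nu\,\delta\tau)^2\le\ell\big(\phi(\delta\lambda)^2+\nu(\delta\tau)^2\big)\le\ell\,\delta\pi\,\delta w,
\]
which proves the Lipschitz bound.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:epoch}}\label{app:epoch}
\begin{proof}
We omit the index $t$.

1) \emph{One step.} Put $\mb p=\bu-\bu^*$ and $\mb q=\by-\by^*$, and define $\mb p^+,\mb q^+$ likewise. Also put
\[
\mb r=\mb s-\by^*,\qquad \mb a=\bu^+-\bu,\qquad \tilde{\mb q}=\mb q+\rho\bA_d(\bz-\bz^*),\qquad \mb n=\bA_d(\bz^*-\bd).
\]
The function $\Psi^\star$ is $K^{-2}$-strongly convex. By \eqref{eq:s} and \eqref{eq:price},
\[
(\by-\mb s)/\rho+\bA\bu+\bA_d\bz\in\partial\Psi^\star(\mb s),\qquad \bA\bu^*+\bA_d\bd\in\partial\Psi^\star(\by^*).
\]
Therefore $(\tilde{\mb q}-\mb r+\rho\bA\mb p+\rho\mb n)^\top\mb r\ge\rho K^{-2}\|\mb r\|^2$. Using $2(\tilde{\mb q}-\mb r)^\top\mb r\le\|\tilde{\mb q}\|^2-\|\mb r\|^2$ and $2\mb n^\top\mb r\le K^2\eps^2+K^{-2}\|\mb r\|^2$, we obtain
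\begin{equation}\label{eq:dual}
(1+\rho K^{-2})\|\mb r\|^2\le\|\tilde{\mb q}\|^2+2\rho\,\mb r^\top\bA\mb p+\rho K^2\eps^2 .
\end{equation}

Adding the variational inequalities that characterize \eqref{eq:u} and $\bu^*$ gives
\[
3\rho(\mb p-\mb p^+)^\top\mb p^+\ge(\nabla f(\bu)-\nabla f(\bu^*))^\top\mb p^++\mb r^\top\bA\mb p^+ .
\]
Let $\mathcal B(\mb x,\mb x')=f(\mb x)-f(\mb x')-\nabla f(\mb x')^\top(\mb x-\mb x')$. The gradient term equals $\mathcal B(\bu^+,\bu^*)+\mathcal B(\bu^*,\bu)-\mathcal B(\bu^+,\bu)$. By Assumption~\ref{as:cost}, it is at least $\frac12(\|\mb p^+\|^2+\|\mb p\|^2-\kappa\|\mb a\|^2)$. Since $2(\mb p-\mb p^+)^\top\mb p^+=\|\mb p\|^2-\|\mb p^+\|^2-\|\mb a\|^2$ and $\rho\ge\kappa$,
\begin{equation}\label{eq:primal}
(3\rho+1)\|\mb p^+\|^2+2\rho\|\mb a\|^2+2\mb r^\top\bA\mb p^+\le(3\rho-1)\|\mb p\|^2 .
\end{equation}

Because $\mb q^+=\mb r+\rho\bA\mb a$ and $\|\bA\|\le1$,
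\begin{align*}
2\rho^2\|\mb a\|^2+2\rho\,\mb r^\top\bA\mb a+(1+\rho K^{-2})\|\mb r\|^2
&\ge\|\mb q^+\|^2+\|\mb q^+-\mb r\|^2+\rho K^{-2}\|\mb r\|^2\\
&\ge\Big(1+\frac\rho{K^2+\rho}\Big)\|\mb q^+\|^2 ,
\end{align*}
where the last step minimizes over $\mb r$. Adding $\rho$ times \eqref{eq:primal} to \eqref{eq:dual} now yields
\begin{equation}\label{eq:one}
(3\rho^2+\rho)\|\mb p^+\|^2+\Big(1+\frac\rho{K^2+\rho}\Big)\|\mb q^+\|^2\le(3\rho^2-\rho)\|\mb p\|^2+\|\tilde{\mb q}\|^2+\rho K^2\eps^2 .
\end{equation}

2) \emph{One epoch.} For the $j$-th iterate, let $Z_j=\|\bz_j-\bz^*\|$ and
\[
V_j=(3\rho_j^2-\rho_j)\|\mb p_j\|^2+\|\mb q_j\|^2,\qquad \omega_j=\min\Big\{\frac1{3\rho_j},\frac{\rho_j}{K^2+\rho_j}\Big\}.
\]
Since $3\rho_{j+1}^2-\rho_{j+1}=3\rho_j^2-1/12$, inequality \eqref{eq:one} implies
\[
(1+\omega_j)V_{j+1}\le(\sqrt{V_j}+\rho_jZ_j)^2+\rho_jK^2\eps^2 .
\]
For nonnegative numbers, $\sqrt{(x+x')^2+x''}\le\sqrt{x^2+x''}+x'$. Induction on $n$ therefore gives
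\begin{equation}\label{eq:V}
\sqrt{V_n}\le\Big(\frac{V_0}{\prod_{j<n}(1+\omega_j)}+K^2\eps^2\sum_{j<n}\rho_j\Big)^{1/2}+\sum_{j<n}\rho_jZ_j .
\end{equation}

Take $n=6m$. Then $V_0\le E^2$, and $\rho_n=\kappa+m$ gives $V_n\ge F^2+3m^2P^2$. Next,
\[
\sum_{j<n}\rho_j=3m^2+m(6\kappa-\tfrac12)\in[3m^2,9m^2].
\]
The SE step gives $Z_j\le(1-1/\kappa)^jZ$, so $\sum_j\rho_jZ_j\le(\kappa^2+\kappa^2/6)Z\le2\kappa^2Z$. Substituting into \eqref{eq:V} proves \eqref{eq:epoch} with $\vartheta=1$.

If $m=K$, then $\rho_j\le2K$, and hence $\omega_j\ge\rho_j/(12K^2)$. It follows that $\prod_{j<n}(1+\omega_j)\ge1+\sum_{j<n}\omega_j\ge5/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\begin{proof}
By \eqref{eq:price} and \eqref{eq:const}, the pair $(\bu_t^*,\by_t^*)$ moves by at most $2\sigma$ per slot in the norm $\|\cdot\|_\kappa$. For a layer with parameter $m$, put $\Delta=m\sigma+\kappa^2\eps$. Let $E_e,F_e,Z_e,P_e$ be the quantities of Lemma~\ref{lem:epoch} in its epoch $e$, with $E_e$ taken after the mixing in [S2]. A published iterate is based on data that are less than $12m$ slots old.

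1) \emph{Estimators.} The minimizer $\bz_t^*$ moves by at most $6m\sigma_{\bd}+2\eps$ between the starts of consecutive epochs. Since $m\ge\kappa$,
\[
Z_{e+1}\le\exp(-6)Z_e+6m\sigma_{\bd}+2\eps .
\]
As $\kappa^2\sigma_{\bd}\le\sigma$ and $\Delta>0$, for all large $e$ we have
\begin{equation}\label{eq:Z}
2\kappa^2Z_e\le13\Delta .
\end{equation}

2) \emph{Anchor.} Here $m=K$, $\Delta\le\Gamma$ and $E_{e+1}\le F_e+12\Gamma$. Lemma~\ref{lem:epoch} and \eqref{eq:Z} give, for large $e$,
\[
F_{e+1}\le0.9(F_e+12\Gamma)+3\Gamma+13\Gamma\le0.9F_e+27\Gamma .
\]
Thus $\limsup_eF_e\le270\Gamma$. The age of the data adds at most $24K\sigma$, so for all large $t$,
\begin{equation}\label{eq:anchor}
\|(\bar\bu_t-\bu_t^*,\bar\by_t-\by_t^*)\|_\kappa\le300\Gamma .
\end{equation}
If $\bar\bz_t$ comes from epoch $e$, then $\|\bar\bz_t-\bd_t\|\le Z_e+\eps+12K\sigma_{\bd}\le C\Gamma$. This proves (d).

For the remaining layers we use three facts. First, $\kappa^2\le m_iK$ gives
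\begin{equation}\label{eq:Dm}
\Delta_i/m_i\le\sigma+K\eps .
\end{equation}
Second, $m_i\le2\kappa k_i$. Hence, if $\bu_t^i$ comes from epoch $e$,
\begin{equation}\label{eq:age}
\|\bu_t^i-\bu_t^*\|\le P_e+12m_i\sigma_{\bu}\le P_e+24k_i\sigma .
\end{equation}
Third, projecting onto $\cX_t$ does not increase the distance to $\bu_t^*$.

3) \emph{Layer $I$.} Since $\theta_I=1$, we have $E_e\le300\Gamma$ for large $e$. Lemma~\ref{lem:epoch} gives
\[
\sqrt3\,m_IP_e\le300\Gamma+3m_IK\eps+13\Delta_I .
\]
We have $\sqrt{\Gamma/\sigma}\le k_I\le2\sqrt{\Gamma/\sigma}$, so $\Gamma/m_I\le k_I\sigma$. With \eqref{eq:Dm}, this yields $P_e\le181k_I\sigma+10K\eps$. By \eqref{eq:age}, for all large $t$,
\begin{equation}\label{eq:top}
\|\bu_t^I-\bu_t^*\|\le\chi_I .
\end{equation}

4) \emph{Layers $i<I$.} Drop the index $i$. By \eqref{eq:anchor}, $E_{e+1}\le(1-\theta)F_e+12\Delta+300\theta\Gamma$ for large $e$. Since $\Delta=\theta(\Delta+\Gamma)$,
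\[
E_{e+1}+13\Delta\le(1-\theta)F_e+\theta\cdot325(\Delta+\Gamma).
\]
Square \eqref{eq:epoch}, and use \eqref{eq:Z} and the convexity of the square:
\begin{align*}
F_{e+1}^2+3m^2P_{e+1}^2&\le(E_{e+1}+13\Delta)^2+(3mK\eps+13\Delta)^2\\
&\le F_e^2+325^2\Delta(\Delta+\Gamma)+(3mK\eps+13\Delta)^2 .
\end{align*}
The terms $F_e^2$ telescope. To bound the other terms, we use \eqref{eq:Dm} and
\[
\frac{\Delta\Gamma}{m^2}\le\frac{\sigma\Gamma}k+\eps\Gamma,\qquad \eps\Gamma=K\sigma\eps+K^2\eps^2\le\sigma^2+2K^2\eps^2,\qquad \sigma^2\le\frac{\sigma\Gamma}k .
\]
The last inequality holds because $k\le\sqrt{\Gamma/\sigma}$ and $\Gamma\ge\sigma$. We conclude that
\begin{equation}\label{eq:ms}
\limsup_{n\to\infty}\frac1n\sum_{e<n}P_e^2\le C\Big(\frac{\sigma\Gamma}{k_i}+K^2\eps^2\Big).
\end{equation}
All epochs of a layer have the same length, and $\sigma\Gamma/k_0=k_0^2\sigma^2=\sigma^{4/3}\Gamma^{2/3}$. Hence \eqref{eq:age} and \eqref{eq:ms} prove (c) when $I\ge1$. When $I=0$, part (c) follows from \eqref{eq:top}.

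5) \emph{Selection.} Call layer $j$ \emph{accurate} in slot $t$ if $\|\bu_t^j-\bu_t^*\|\le\chi_j$. Suppose that all layers $j\ge i$ are accurate. Then $i$ passes the test in [S1], because $\chi_i+\chi_j\le2\chi_j$. The selected index is therefore at most $i$, and its set-point lies within $2\chi_i$ of $\bu_t^i$. So $\|\bu_t-\bu_t^*\|\le3\chi_i$. Taking $i=I$ and using \eqref{eq:top} proves (b).

By \eqref{eq:age}, a layer $j<I$ is inaccurate only if its published epoch has $P_e>k_j\sigma$. Markov's inequality, \eqref{eq:ms} and a union bound give
\begin{equation}\label{eq:union}
\cF(3\chi_i)\le C\sum_{j=i}^{I-1}\Big(\frac{\sigma^2\Gamma}{(k_j\sigma)^3}+\frac{K^2\eps^2}{(k_j\sigma)^2}\Big)\le C\Big(\frac{\sigma^2\Gamma}{(k_i\sigma)^3}+\frac{K^2\eps^2}{(k_i\sigma)^2}\Big).
\end{equation}

If $x<1260k_0\sigma$ or $x<60K\eps$, the right side of \eqref{eq:tail} exceeds one for a suitable $C$. Otherwise, let $i\le I$ be the largest index with $1260k_i\sigma\le x$, so that $3\chi_i\le x$. If $i=I$, then $\cF(x)=0$. If $i<I$, then $k_i\sigma>x/2520$, and \eqref{eq:union} proves (a).
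\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
The instances build up a price difference slowly, while the affected DERs are pinned by their limits and cannot learn its sign. The limits then open faster than the sign can reach those DERs.

Put $J=\sqrt\ell$. From $K\ge24B$ we get $J\ge12B$ and $K\le2J$. We take $\mb X=\mb0$, fix the reactive set-points at zero, and let $\bu$ denote the active set-points. The SE cost is $\frac12\|\bz-\bz_t^*\|^2$.

1) \emph{Realizing a prescribed price path.} Suppose that $\|\bR\|\le1$ and that a set of nodes is designated as \emph{priced}. Consider a uniformly bounded family of sequences $\bm\pi_t\in\mathbb R^N$ supported on the priced nodes, and boxes $\cX_t$ containing zero. Set
\begin{equation}\label{eq:path}
\bu_t^*=[-\bR^\top\bm\pi_t]_{\cX_t},\qquad \bd_t=\bm\pi_t/\ell-\bR\bu_t^* .
\end{equation}
We show that $\bu_t^*$ is the target for one choice of OPF cost, limits and samples that serves the whole family.

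Take $N_s>1/\beta$. At each node, let one sample be $0$ and the others be $-Q$, with $Q>0$. For an upper limit, $G(Q)=Q/N_s$ and $\partial G(Q)=[1/N_s,1]$. Consider
\[
\tau=Q-w,\qquad \lambda=(Q/N_s-\beta\tau)/\phi,\qquad s=\beta-\nu\tau/\lambda .
\]
There is $c_0>0$, independent of $Q$, such that $\lambda>0$ and $s\in[1/N_s,1]$ whenever $0\le\tau\le2c_0Q$. In this range \eqref{eq:kkt} holds, so these are the values $\tau(w)$ and $\lambda(w)$. With $w^0=(1-c_0)Q$, it follows that
\[
\psi'(w)=\psi'(w^0)+\ell(w-w^0)\qquad\text{for }|w-w^0|\le c_0Q .
\]

Choose $Q$ so that $\|\bm\pi_t\|/\ell\le c_0Q$ throughout the family. At the priced nodes, set $v_{0,i}-v_i^{\max}=w^0$. Make all other limits so loose that no sample violates them along the paths. Their $\tau$ and $\lambda$ then vanish. Let $\bm\pi^0$ equal $\psi'(w^0)$ at the priced nodes and zero elsewhere, and take $C_t^{\rm OPF}(\bu)=\frac12\|\bu\|^2-(\bm\pi^0)^\top\bR\bu$.

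The gradient of the reduced objective at $\bu_t^*$ is $\bu_t^*+\bR^\top\bm\pi_t$, so \eqref{eq:path} is optimal. We have $\bm\tau_t^*\ge0$, and the upper-limit prices equal $\sqrt2(\bm\pi^0+\bm\pi_t)$. If $\bm\pi_t$ moves by at most $\sigma_{\bm\pi}$ per slot, we may take $\sigma_{\bm\tau}=\sigma_{\bm\pi}/\ell$ and $\sigma_{\bm\lambda}=\beta\sigma_{\bm\pi}/(\phi\ell)$. Condition \eqref{eq:const} becomes
\begin{equation}\label{eq:budget}
\sigma_{\bu}+\sqrt2\,\sigma_{\bm\pi}+\sigma_{\bd}\le\sigma .
\end{equation}

In the instances below, the block of $\bR$ on the priced nodes is invertible. We give those nodes fixed boxes so large that they never bind in \eqref{eq:path} and contain a point with $w_i=-2$ at all priced upper limits. Choosing the other limits loose at that point too gives Slater's condition.

For (b), take one priced node with $\bR=1/J$, $\bm\pi_t=\pm\ell\eps/2$ and $\bz_t^*=0$. Then $\bd_t=\pm\eps$ and $\bu_t^*=\mp J\eps/2$. The two instances have the same data. In each slot, one of them has error at least $J\eps/2>K\eps/5$. This proves (b).

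2) \emph{Teeth.} Let $T=\lfloor\max\{J/(12B),\ \ell\eps/\sigma\}\rfloor\ge1$. Then
\begin{equation}\label{eq:T}
\Gamma/\sigma\le2J+4\ell\eps/\sigma\le56BT .
\end{equation}
We speak of Case A if the first term attains the maximum, and of Case B otherwise. A \emph{tooth} is a path of priced nodes $0,\ldots,m$, with root $0$ and tip $m$. It carries a matrix $\bR_0$ and a vector $\bm\zeta$.

In Case B, let $m=0$, $\bR_0=1/J$ and $\bm\zeta=1$. Then $(\ell^{-1}\mb I+\bR_0\bR_0^\top)\bm\zeta=2\bm\zeta/\ell$.

In Case A, let $m=\lfloor J/2\rfloor$. Let $\gamma>1$ solve $(\gamma-1)^2/\gamma=16/\ell$, and put $\eta=\sqrt{\gamma/(\gamma-1)}$. Let $\bR_0$ be lower bidiagonal, with subdiagonal entries $-1/4$ and diagonal
\[
\big(1/(4\eta),\ 1/4,\ \ldots,\ 1/4,\ 1/J\big).
\]
Put $\tilde{\bm\zeta}=(\eta,\gamma,\gamma^2,\ldots,\gamma^m)^\top$ and $\mb x=-\bR_0^\top\tilde{\bm\zeta}$. Then $x_j=\gamma^j(\gamma-1)/4$ for $j<m$, and
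\[
(\bR_0\mb x)_0=\frac{\gamma-1}{16\eta}=\frac\eta\ell,\qquad (\bR_0\mb x)_j=\frac{\gamma^{j-1}(\gamma-1)^2}{16}=\frac{\gamma^j}\ell\quad(1\le j<m).
\]
Thus, with $\bm\zeta=\tilde{\bm\zeta}/\eta$, the vector $(\ell^{-1}\mb I+\bR_0\bR_0^\top)\bm\zeta$ is supported on the tip. Since $\sinh(\frac12\log\gamma)=2/J$, we have $\log\gamma\le4/J$. Hence
\[
\sum_{j=1}^m\gamma^{2j}\le\frac{\gamma^{2m}}{1-\gamma^{-1}}\le\exp(4)\,\eta^2 .
\]
In both cases, $\zeta_0=1$, $\|\bm\zeta\|\le8$, $\|\bR_0\|\le1/2$, and $\bR_0$ is invertible.

3) \emph{Combs and their schedule.} Fix an integer $1\le k\le\sqrt T$ and put $n=4Bk$. A \emph{comb} consists of teeth $0,\ldots,n$ and unpriced \emph{spine} nodes $1,\ldots,n$. The row of $\bR$ for a spine node is zero. The column for spine node $i$ has the entry $1/4$ at the root of tooth $i-1$ and $-1/4$ at the root of tooth $i$. The tooth columns and the spine columns each form a matrix of norm at most $1/2$, so $\|\bR\|\le1$.

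Choose an integer $W$ with $2^{3Tb}\exp(-W/8)\le1/2$. The network consists of $M$ groups of $W$ disjoint combs, with parameters
\[
M=\Big\lfloor\min\Big\{\frac{T^2}{k^4},\frac Tk\Big\}\Big\rfloor\ge1,\qquad \Pi=\frac{k^2\sigma}{16},\qquad a=\frac{\Pi}{8n^{3/2}\sqrt W}.
\]
Each group has an amplitude $a_t$, and its spine nodes have the box $[-\varrho_t,\varrho_t]$. Both numbers are zero until the group starts. The group then repeats a cycle of $2T+2k$ slots:
\begin{itemize}
\item For $T$ slots, $a_t$ rises linearly to $a$, and $\varrho_t=0$.
\item In the next $2k$ slots, called the \emph{release}, $a_t=a$. In release slot $j=1,\ldots,2k$, we set $\varrho_t=\frac a{4k}\min\{j,2k-j\}$.
\item For $T$ slots, $a_t$ falls linearly to zero, and $\varrho_t=0$.
\end{itemize}
The groups start $2k$ slots apart. Their releases never overlap, because $kM\le T$.

Each comb draws an independent uniform sign $S\in\{-1,1\}$ for each cycle. On its tooth $i$ we set $\bm\pi_t=S\,i\,a_t\bm\zeta$, and we define $\bu_t^*$ and $\bd_t$ by \eqref{eq:path}. At each spine node, $-\bR^\top\bm\pi_t$ equals $Sa_t/4$, so the target is $S\varrho_t$. The spine contributions to $\bR\bu_t^*$ cancel at all roots except those of teeth $0$ and $n$. The remaining part of $\bd_t$ on tooth $i$ is $S\,i\,a_t(\ell^{-1}\mb I+\bR_0\bR_0^\top)\bm\zeta$.

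We set $\bz_t^*=\bd_t$ in Case A and $\bz_t^*=\bd_t-2\bm\pi_t/\ell$ in Case B. The sign $S$ then affects the data in only two ways: at the two end roots during the release, and, in Case A, at the tips during the cycle.

We now check the assumptions. On one group, $\bm\pi_t$ has norm at most $\Pi a_t/a$. Also $\sqrt M\,\Pi\le T\sigma/16$. Signs change only at zero amplitude, and only one group changes its spine box at a time. Hence
\[
\sigma_{\bm\pi}\le\frac{\sqrt M\,\Pi}T\le\frac\sigma{16},\qquad
\sigma_{\bu}\le\frac{\sigma_{\bm\pi}}2+\frac{a\sqrt{Wn}}{4k}\le\frac\sigma{32}+\frac{\Pi}{32nk}\le\frac\sigma{16},\qquad
\sigma_{\bd}\le\frac{\sigma_{\bm\pi}}\ell+\sigma_{\bu}\le\frac\sigma8 .
\]
So \eqref{eq:budget} holds. In Case B, $\|\bz_t^*-\bd_t\|\le2\sqrt M\,\Pi/\ell\le T\sigma/\ell\le\eps$. Every choice of signs thus gives an instance in $\mathcal I(\sigma,\eps)$.

4) \emph{The broadcasts do not reveal the signs.} Fix a group and one of the first $T+2k\le3T$ slots of one of its cycles. Condition on all signs except the signs $S_1,\ldots,S_W$ of this group in this cycle. The broadcasts before the cycle are then fixed, and they have at most $2^{3Tb}$ continuations up to the chosen slot.

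Suppose that comb $r$ has a vector of outputs $\hat{\mb x}_r$ with target $S_r\mb x$, for a fixed vector $\mb x$. Suppose also that the nodal data available to these outputs do not depend on $S_1,\ldots,S_W$. For each fixed continuation, the vectors $\hat{\mb x}_r$ are constants. Since $\|\hat{\mb x}_r-\mb x\|^2+\|\hat{\mb x}_r+\mb x\|^2\ge2\|\mb x\|^2$, at least one value of $S_r$ gives an error of at least $\|\mb x\|$. By Hoeffding's inequality, this happens for at least $W/4$ combs, except with probability $\exp(-W/8)$. A union bound over the continuations shows that, for the actual outputs,
\begin{equation}\label{eq:blind}
\Pr\Big\{\sum_{r=1}^W\|\hat{\mb x}_r-S_r\mb x\|^2\ge\frac W4\|\mb x\|^2\Big\}\ge\frac12 .
\end{equation}

5) \emph{Dispatch error.} Consider the $n/2$ spine nodes $i$ with $Bk<i\le3Bk$. Their distances to the end roots are $2i-1$ and $2(n-i)+1$, and both exceed $2Bk$. In Case A, all roots and spine nodes are at distance at least $m>J/4\ge3BT$ from the tips. Hence \eqref{eq:blind} applies to these spine nodes throughout the release.

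At least $k$ slots of each release have $\varrho_t\ge a/8$. In each of them, with probability at least $1/2$,
\[
\|\bu_t-\bu_t^*\|^2\ge\frac W4\cdot\frac n2\cdot\frac{a^2}{64}=2^{-27}\frac{k^2\sigma^2}{B^2}>(c_1k\sigma)^2,\qquad c_1:=\frac{2^{-14}}B .
\]
Such slots have density at least
\[
\frac{kM}{2T+2k}\ge\frac{kM}{4T}\ge\frac18\min\Big\{1,\frac T{k^3}\Big\}.
\]
Apply the reverse Fatou lemma to the empirical frequencies, which are bounded by one. It shows that some choice of signs satisfies
\begin{equation}\label{eq:low}
\cF(c_1k\sigma)\ge\frac1{16}\min\Big\{1,\frac T{k^3}\Big\}.
\end{equation}

Given $0<x\le c_1\sigma\sqrt T/2$, take $k=\lceil x/(c_1\sigma)\rceil\le\lfloor\sqrt T\rfloor$. Then $\cF(x)\ge\cF(c_1k\sigma)$. Either $k=1$, in which case the minimum in \eqref{eq:low} equals one, or $k\le2x/(c_1\sigma)$. Together with \eqref{eq:T}, this proves (a).

6) \emph{Price error.} Take $k=\lfloor\sqrt T\rfloor$, so that $\Pi\ge T\sigma/64$. In slot $T$ of a cycle, no nodal data available to a root depend on the current signs. Apply \eqref{eq:blind} to the upper-limit entries of $\hat\by_t/\sqrt2$ at the roots, after subtracting $\bm\pi^0$. Here $\mb x=(0,a,\ldots,na)^\top$. With probability at least $1/2$, the squared error is at least $Wa^2n^3/12=\Pi^2/768$. This holds in every cycle, so for some choice of signs it occurs infinitely often. With \eqref{eq:T}, this proves (c).
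\end{proof}

\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}
\begin{proof}
For every $x>0$ we have $\cE_p^p\ge x^p\cF(x)$, and $\cF(x)>0$ implies $\cE_\infty\ge x$. Apply Theorem~\ref{thm:lower}(a) at $x=c\sigma^{2/3}\Gamma^{1/3}$ and at $x=c\sqrt{\sigma\Gamma}$. Both levels are admissible because $\Gamma\ge\sigma$. Together with Theorem~\ref{thm:lower}(b), this gives all the lower bounds.

The upper bounds in \eqref{eq:opt} are parts (b) and (c) of Theorem~\ref{thm:upper}. Now let $\eps=0$, so that $\Gamma=K\sigma$. By Theorem~\ref{thm:upper}(b), the error sequence of Algorithm~\ref{alg} is bounded, and $\cF(x)=0$ for $x>C\sqrt K\sigma$. The reverse Fatou lemma and \eqref{eq:tail} give
\[
\cE_p^p\le\int_0^\infty px^{p-1}\cF(x)\,dx\le\int_0^{C\sqrt K\sigma}px^{p-1}\min\Big\{1,\frac{CK\sigma^3}{x^3}\Big\}\,dx .
\]
Up to a factor depending only on $p$, the last integral is at most $K^{p/3}\sigma^p$ for $p<3$, at most $K\sigma^3\log 2K$ for $p=3$, and at most $K^{(p-1)/2}\sigma^p$ for $p>3$.
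\end{proof}

\end{document}
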